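# Nearest Neighbours without Benign Geometry: Which Targets Does a Random Projection Make Learnable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for the nearest neighbour rule (NN) on randomly projected data usually show that the projection does no harm when the input domain has low complexity. We allow an arbitrary distribution of unit-length inputs in $\mathbb R^d$ and ask which label posteriors can be learned. For dataspace NN, every non-constant Lipschitz posterior needs $\exp(\Omega(d))$ examples under some distribution. For compressive NN, the answer is governed by the signal-to-noise ratio $\tau$ at which the posterior can be estimated from one copy of the input in white noise. At fixed accuracy, with $O(\tau\log\tau)$ Gaussian projections and under every input distribution, the rule succeeds at all sample sizes outside a set of logarithmic measure $O(\tau\log^2\tau)$. Conversely, whatever the number of projections, some distribution defeats it at all sample sizes up to $\exp(\Omega(\tau))$. Projection therefore lowers the exponent from $d$ to a constant for halfspaces with a margin, and to about $\sqrt d$ for a quadratic target.

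**Keywords:** Nearest neighbours, Random projection, Sample complexity, Hubs

## 1. Introduction

Can a random projection make nearest neighbours learn something that it could not learn before?

Kabán (2015) bounded the sample complexity of compressive NN by an exponential in the metric complexity of the normalised chords of the input domain. She proved the same bound for dataspace NN and found close agreement between the two rules in simulations. This led her to conjecture that the conditions for learning from few examples and from compressed examples can be studied as one problem. Her analysis restricts the inputs and allows every Lipschitz target. We do the reverse, and find that the two rules then behave very differently.

The dataspace rule is defeated by *hubs*, points that are nearest to a large share of the queries (Radovanović et al., 2010). A projection that preserves the distances within the sample preserves its hubs too. We therefore work with much stronger compression, where the neighbour found after projection need not be close to the query at all. We prove that it seldom makes a long jump unless a sample from the conditional distribution of the input, given its rounded projection, can make the same jump.

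This determines the exponent of compressive NN for each Lipschitz target up to logarithmic factors, with one qualification. For the unmodified rule we bound the total logarithmic length of the set of unsuccessful sample sizes, but not its largest element. An ordinary sample complexity bound follows if one either subsamples at a random rate or rounds the projected data.

## 2. Preliminaries and Tools

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $\eta:\mathbb S\to[0,1]$ be $L$-Lipschitz with $L\ge1$. The letters $g,g',\xi$ denote independent standard Gaussian vectors, and $C,c$ denote positive absolute constants whose values may change. Balls are closed, and $v_k\ge k^{-k/2}$ is the volume of the unit ball of $\mathbb R^k$.

**Definition 1 (White noise threshold)** *For $\mathcal X\subset\mathbb S$, let $\tau(\epsilon,\mathcal X)$ be the infimum of the $t\ge1$ for which some estimator $\psi$, possibly randomised, satisfies*
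$$\Pr\big(|\psi(\sqrt t\,x+g)-\eta(x)|>\epsilon\big)\le1/3\qquad\text{for all }x\in\mathcal X.$$

**Definition 2 (Logarithmic measure)** *The logarithmic measure of a set $\mathcal E$ of positive integers is $\sum_{N\in\mathcal E}1/N$.*

For a decreasing learning curve, the logarithmic measure of the unsuccessful sample sizes is the logarithm of the sample complexity, up to an additive constant.

An observation at ratio $t$ can be split, using extra randomness, into $\lfloor t/2\tau\rfloor$ independent observations at ratio $2\tau$. Taking the median of the estimates reduces the failure probability to
$$Ce^{-ct/\tau}.\tag{1}$$
Evaluating $\eta$ at the point of $\mathbb S$ closest to $x+g/\sqrt t$ shows that
$$\tau(\epsilon,\mathbb S)\le CL^2d/\epsilon^2.\tag{2}$$

We also use three classical tools.

**(F1) Fourier transform of a ball.** The uniform density $u_r$ on $B(0,r)\subset\mathbb R^k$ has transform $\hat u_r(\omega)=\Lambda(r\|\omega\|)$, where $\Lambda(t)=\Gamma(k/2+1)(2/t)^{k/2}J_{k/2}(t)$. Since $\cos1>1/2$, we have $\Lambda\ge1/2$ on $[0,1]$. The Bessel function $J_{k/2}$ is positive on $(0,k/2]$ and is bounded by 1 in absolute value (Watson, 1944). Hence $\Lambda\ge0$ on $[0,k/2]$, and by Stirling's formula
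$$\vartheta:=\sup_{t\ge k/2}|\Lambda(t)|\le\min\{1,\;C\sqrt k\,(2/e)^{k/2}\}.$$

**(F2) Hermite tensors.** These are defined by $e^{\langle a,v\rangle-\|v\|^2/2}=\sum_q\langle H_q(a),v^{\otimes q}\rangle/q!$, or equivalently by $H_q(a)=\mathrm E(a+ig')^{\otimes q}$. Different orders are orthogonal under the Gaussian law. For a symmetric tensor $M$ we have $\mathrm E\langle H_q(g),M\rangle^2=q!\|M\|^2$. Tensor norms are always Hilbert–Schmidt norms.

**(F3) Marginals of a sphere.** For $k\le n/2$, any $k$ orthonormal coordinates of a uniform unit vector of $\mathbb R^n$ are within total variation distance $Ck/n$ of $\mathcal N(0,I_k/n)$ (Diaconis & Freedman, 1987).

## 3. Generalisation and sample complexity under arbitrary input distributions

The training inputs $X_1,\dots,X_N$ and the query $X$ are independent, with law $\mu$ on $\mathbb S$. Their binary labels have posterior $\eta$, and $h^*$ is the Bayes classifier. Distance ties are broken by index.

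### 3.1. Nearest Neighbour

The limiting error of NN is at most $2\,err(h^*)$ (Cover & Hart, 1967). For Lipschitz posteriors, a sample size exponential in $d$ suffices to approach this bound, and it is needed in the worst case (Shalev-Shwartz & Ben-David, 2014). That lower bound uses highly oscillating targets. Section 3.4 shows that simple targets are affected too.

The classical tool for controlling hubs is the cone lemma of Stone (1977). It loses a factor exponential in the dimension in which the rule runs. Even after projection to $k$ dimensions, this loss would outweigh the factor $e^{-ck/\tau}$ that we shall obtain from (1).

### 3.2. Compressive Nearest Neighbour

Let $R$ be a $k\times d$ matrix of independent standard Gaussians, independent of the data. Let $N_R(X)$ be the training input that minimises $\|R(X_i-X)\|$, and define
$$\Delta_{k,N}(\mu)=\mathrm E\,|\eta(X)-\eta(N_R(X))|,$$
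where the expectation includes $R$. We write $k=\infty$ for the dataspace rule.

The expected classification error is at most $2\,err(h^*)+\Delta_{k,N}(\mu)$ (Kabán, 2015, eq. (16)). It equals $\Delta_{k,N}(\mu)$ when the Bayes error is zero.

Let $T$ be the set of normalised chords of the domain and $\gamma(T)$ its metric entropy integral. Kabán's bound on the excess over $2\,err(h^*)$ has order $L\sqrt k\,N^{-1/(k+1)}$, and holds with high probability once $k\gtrsim\gamma^2(T)$. Indyk & Naor (2007) preserve approximate neighbours in doubling sets, and Reeve & Brown (2017) obtain minimax rates from projected neighbours on manifolds. All three control the distance from the query to its projected neighbour, so they do not reveal an advantage over the true neighbour. Dimension-free guarantees under margin conditions are known for compressive *linear* classifiers (Arriaga & Vempala, 2006; Reeve & Kabán, 2021), where the learner is told the form of the boundary.

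### 3.3. Main Result

**Theorem 3** *Let $\epsilon\in(0,1/2)$.*

*(i) Let $\tau=\tau(\epsilon,\mathcal X)$ and $k\ge C\tau\log(\tau L/\epsilon)$. For every $\mu$ concentrated on $\mathcal X$,*
$$\Delta_{k,N}(\mu)\le3\epsilon$$
*for all $N$ outside a set of logarithmic measure at most $C\epsilon^{-1}k\log(kL/\epsilon)$.*

*(ii) Let $\tau=\tau(\epsilon,\mathbb S)$. For every $k\in\{1,2,\dots,\infty\}$ there is a distribution $\mu$ on $\mathbb S$ such that*
$$\Delta_{k,N}(\mu)\ge\epsilon/16\qquad\text{for all }N\le c\epsilon\exp\big(c(\epsilon/L)^{12}\tau\big).$$

Thus, for $\mathcal X=\mathbb S$ and fixed $L$ and $\epsilon$, the exponent lies between the orders $\tau$ and $\tau\log^2(2\tau)$, at accuracies that differ by an absolute factor.

Part (i) comes from a statement that involves no labels. Partition $\mathbb R^k$ by a grid of cubes of side $s$, shifted uniformly at random, and let $Q$ be the cube containing $RX$. Given $R$, the grid and $X$, draw $X'$ from $\mu$ conditioned on $RX'\in Q$.

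**Theorem 4** *Let $\rho\in(0,1]$, $\epsilon\in(0,1/2)$ and $s=\rho^2\epsilon/(4k)$. For every $\mu$ on $\mathbb S$ there is a set $\mathcal E$ of logarithmic measure at most $C\epsilon^{-1}k\log(k/(\rho\epsilon))$ with the following property. If $N\notin\mathcal E$, and $\mathcal B\subset\mathbb S\times\mathbb S$ is any Borel set of pairs at distance at least $\rho$, then*
$$\Pr\big((X,N_R(X))\in\mathcal B\big)\le15\epsilon+C\epsilon^{-8}k\log(2/\rho)\,\Pr\big((X,X')\in\mathcal B\big).$$

The essential point is that the loss is linear in $k$.

**Corollary 5** *In the setting of Theorem 3(i), suppose that $n\ge\exp(C\epsilon^{-2}k\log(kL/\epsilon))$ examples are available. Under every $\mu$ concentrated on $\mathcal X$, each of the following rules has expected error at most $2\,err(h^*)+4\epsilon$:*

*(a) compressive NN on the first $N$ examples, where $N\le n$ is drawn with probability proportional to $1/N$;*

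*(b) compressive NN on all $n$ examples, with each projected point rounded to the centre of its cube, for $s=\epsilon^3/(30L^2k)$.*

We need two lemmas. The first says that a measure cannot have much less than uniform mass around its own points at six widely separated radii. Its constant does not depend on $k$, whereas a covering argument at a single radius loses $2^k$. The proof borrows positive definiteness from the sphere packing bound of Cohn & Elkies (2003), and the use of lacunary scales from Bourgain (1986).

**Lemma 6** *Let $\nu$ be a probability measure on a unit cube of $\mathbb R^k$, and put $A=8k^2$. Suppose that $r_1\le1/A$ and $0<r_{i+1}\le r_i/A$ for $i=1,\dots,5$. For every $\lambda>0$, the set*
$$E=\{z:\ \nu(B(z,r_i))\le\lambda v_kr_i^k\ \text{ for }i=1,\dots,6\}$$
*satisfies $\nu(E)\le C\lambda$.*

**Proof** Let $\nu'$ be the restriction of $\nu$ to $E$, and let $m=\nu(E)$. Then
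$$\iint u_{r_i}(z-z')\,d\nu'(z)\,d\nu'(z')\le\lambda m.\tag{3}$$
Define $f_6=u_{r_6/2}$ and $f_i=f_{i+1}*u_{kr_i}$ for $i\le5$. Each $f_i$ is an even probability density supported in $B(0,2kr_i)$. Put $I_i=\|\nu'*f_i\|_2^2$. Since $f_6*f_6\le2^ku_{r_6}$, inequality (3) gives $I_6\le2^k\lambda m$.

Fix $i\le5$ and let $r=(1-\frac1{2k})r_i$. The density $f_{i+1}*f_{i+1}$ is supported in $B(0,r_i/2k)$, so
$$u_r*f_{i+1}*f_{i+1}\le(1-\tfrac1{2k})^{-k}u_{r_i}\le2u_{r_i}.\tag{4}$$
We also have, pointwise,
$$\hat u_{kr_i}^{\,2}\le2\hat u_r+3\vartheta.\tag{5}$$
Indeed, if $r_i\|\omega\|\le1$, then $2\hat u_r(\omega)\ge1$ by (F1). Otherwise the left side is at most $\vartheta$, while $\hat u_r\ge-\vartheta$ everywhere.

Multiply (5) by $|\widehat{\nu'*f_{i+1}}|^2$ and integrate. Plancherel's theorem, (4) and (3) give
$$I_i\le4\lambda m+3\vartheta I_{i+1}.$$
After five steps, $I_1\le C\lambda m(1+\vartheta^52^k)\le C\lambda m$, because $2(2/e)^{5/2}<1$.

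Finally, $\nu'*f_1$ has integral $m$ and is supported in a cube of volume $(1+4kr_1)^k\le2$. By Cauchy–Schwarz, $m^2\le2I_1$, which proves the lemma. ■

The second lemma uses the randomness of $R$. It says that distant inputs cannot line up with the query at scales finer than the grid. In the setting of Theorem 4, write $\mathcal B_x=\{x':(x,x')\in\mathcal B\}$ and
$$D=\|R(N_R(X)-X)\|,\qquad q=\mu\{x':Rx'\in Q\},\qquad b=\mu\{x'\in\mathcal B_X:Rx'\in Q\}.$$
Then $q>0$ almost surely, and $\mathrm E[b/q]=\Pr((X,X')\in\mathcal B)$.

**Lemma 7** *There is an integer $m\le Ck\log(2/\rho)$ such that, for all $N$ and all $\alpha>0$,*
$$\Pr\big(N_R(X)\in\mathcal B_X,\ \ D\le\epsilon s/\sqrt k,\ \ Nb\,v_kD^k\le\alpha s^k\big)\le3\epsilon+e^2m\alpha.$$

**Proof** Condition on $X=x$. Put $z=Rx$ and $G=R-zx^\top$. Write $Q=z+sK$, where $K$ is a unit cube whose centre is uniform in $[-\frac12,\frac12]^k$. Then $z$, $G$, $K$ and the training inputs are independent, and $z$ is standard Gaussian.

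For $x'\in\mathcal B_x$, let $\kappa(x')=1-\langle x,x'\rangle\in[\rho^2/2,2]$ and $w(x')=Gx'/\kappa(x')$. Thus $w(x')$ does not depend on $z$, and
$$Rx'-z=\kappa(x')\,(w(x')-z).\tag{6}$$
Split $\mathcal B_x$ into $m\le Ck\log(2/\rho)$ layers $\mathcal L_j$, on each of which $\kappa_j/(1+1/k)<\kappa\le\kappa_j$ for a constant $\kappa_j\ge\rho^2/2$. Put
$$s_j=s/\kappa_j\le\epsilon/(2k),\qquad Q_j=z+s_jK,\qquad b_j=\mu\{x'\in\mathcal L_j:w(x')\in Q_j\}.$$
Since $K$ is convex and contains 0, (6) implies $b_j\le b$.

We discard two events. The first is $\|z\|>\sqrt k/\epsilon$, which has probability at most $\epsilon$. The second is that $D\le\epsilon s/\sqrt k$ and $N_R(x)$ lies in some layer $\mathcal L_j$, but $w(N_R(x))\notin Q_j$. In that case the vector $v=(w(N_R(x))-z)/s_j$ has norm at most $2\epsilon/\sqrt k$ and lies outside $K$. A fixed $v$ lies outside $K$ with probability at most $\|v\|_1$, and our $v$ is independent of $K$. So the second event has probability at most $2\epsilon$.

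On what remains of the event in the lemma, there are a layer $j$ and an index $i$ such that $Q_j$ meets $B(0,\sqrt k/\epsilon)$ and
$$X_i\in\mathcal L_j,\qquad w(X_i)\in Q_j,\qquad Nb_j\,v_k\|w(X_i)-z\|^k\le e\alpha s_j^k.\tag{7}$$

Fix $j$ and condition on $G$ and $Q_j$. This determines $b_j$, and makes $z$ a standard Gaussian restricted to $Q_j$. On this cube, $\|z\|^2/2$ varies by at most $(2\sqrt k/\epsilon)(s_j\sqrt k)\le1$. The conditional density of $z$ is therefore at most $es_j^{-k}$.

The expected number of indices satisfying the first two conditions in (7) is $Nb_j$. If $b_j=0$, there are almost surely none. Otherwise, given the training inputs, each such index satisfies the third condition with probability at most $e^2\alpha/(Nb_j)$. Hence layer $j$ contributes at most $e^2\alpha$, and summing over $j$ completes the proof. ■

**Proof** [of Theorem 4] At most $n_0=(2+2\sqrt k/(\epsilon s))^k$ cubes meet $B(0,\sqrt k/\epsilon)$. So the event $\mathcal H=\{q\ge\epsilon/n_0\}$ has probability at least $1-2\epsilon$.

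Let $\lambda=c_0\epsilon^6$, where $c_0$ is a small absolute constant. Define a random radius $r_N$ by
$$Nq\,v_kr_N^k=s^k/(\lambda\epsilon).$$
On $\mathcal H$ we have $r_N\le\epsilon s/A$ whenever
$$N\ge N_0:=\frac{n_0(A/\epsilon)^k}{\lambda\epsilon^2v_k}.$$
Note that $\log N_0\le Ck\log(k/(\rho\epsilon))$. For $N\ge N_0$, consider the event
$$\mathcal S_N=\mathcal H\cap\big\{\mu\{x':\|R(x'-X)\|\le r_N\}\le1/(\epsilon N)\big\},$$
and call $N$ *exceptional* if $\Pr(\mathcal S_N)>\epsilon$.

Take six sizes $N_0\le N_1<\dots<N_6$ with $N_{i+1}\ge A^kN_i$ for $i=1,\dots,5$. Given $R$, the grid and $Q$, the radii $r_{N_i}$ are fixed and decrease by factors of at least $A$. Moreover, $1/(\epsilon N)=q\lambda v_k(r_N/s)^k$. Applying Lemma 6 to the conditional law of $RX/s$ gives
$$\Pr(\mathcal S_{N_1}\cap\dots\cap\mathcal S_{N_6})\le C\lambda.$$

Suppose there were $J\ge10/\epsilon$ exceptional sizes with successive ratios at least $A^k$. Let $Z$ count how many of their events occur, so that $\mathrm EZ\ge\epsilon J\ge10$. By Jensen's inequality,
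$$(\epsilon J/2)^6\le\mathrm E(Z-5)_+^6\le\mathrm E[Z(Z-1)\cdots(Z-5)]\le C\lambda J^6,$$
which is false for small $c_0$. Selecting sizes greedily from the left, we can therefore cover all exceptional sizes by at most $10/\epsilon$ intervals $[N,A^kN)$. Let $\mathcal E$ consist of the exceptional sizes and the sizes below $N_0$. It has the claimed logarithmic measure.

Now let $N\notin\mathcal E$. On $\mathcal H\setminus\mathcal S_N$, the conditional probability that $D>r_N$ is at most $e^{-1/\epsilon}\le\epsilon$. So, except with probability $4\epsilon$,
$$D\le r_N\le\epsilon s/\sqrt k\qquad\text{and}\qquad Nb\,v_kD^k\le\frac{b}{q}\cdot\frac{s^k}{\lambda\epsilon}.$$
Take $\alpha=\epsilon/m$. By Markov's inequality, the last expression exceeds $\alpha s^k$ with probability at most $m\,\mathrm E[b/q]/(\lambda\epsilon^2)$. Lemma 7 now gives
$$\Pr(N_R(X)\in\mathcal B_X)\le(7+e^2)\epsilon+C\epsilon^{-8}m\,\mathrm E[b/q],$$
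as required. ■

**Proof** [of Theorem 3(i)] Let $\mathcal B=\{(x,x'):|\eta(x)-\eta(x')|>2\epsilon\}$. We apply Theorem 4 with $\rho=2\epsilon/L$ and with $\epsilon/30$ in place of $\epsilon$. To bound $\Pr((X,X')\in\mathcal B)$, we estimate $\eta(X)$ from $R$ and $Q$ by back-projection, a familiar device in quantised sensing (Plan & Vershynin, 2013).

Let $\tilde z$ be the centre of $Q$, and set
$$y=\big(R^\top\tilde z/\|\tilde z\|+g'\big)/\sqrt2.$$
Given $X=x$, the matrix $G=R-zx^\top$ is independent of $(z,\tilde z)$. Conditionally on $(x,z,\tilde z)$ we therefore have
$$y\sim\mathcal N\big(ax/\sqrt2,\ I-xx^\top/2\big),\qquad a=\langle z,\tilde z\rangle/\|\tilde z\|.$$
This law differs from $\mathcal N(\sqrt{k/2}\,x,I)$ only along $x$. Maximising the one-dimensional density ratio bounds it by $\sqrt2\,e^{(a-\sqrt k)^2/2}$. Also $|a-\|z\||\le s\sqrt k\le1$, so Gaussian concentration gives $\Pr(|a-\sqrt k|>u)\le Ce^{-u^2/4}$.

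Let $\psi$ be the estimator from (1) at $t=k/2$. Its failure probability is at most $p=\min\{1,Ce^{-ck/\tau}\}$. Taking $u^2=\log(1/p)$, we obtain
$$\Pr(|\psi(y)-\eta(X)|>\epsilon)\le\sqrt2\,e^{u^2/2}p+Ce^{-u^2/4}\le Cp^{1/4}.$$
Since $y$ depends only on $R$, $Q$ and independent noise, $(y,X')$ has the same law as $(y,X)$. The triangle inequality gives $\Pr((X,X')\in\mathcal B)\le Ce^{-ck/\tau}$.

For $N\notin\mathcal E$, it follows that
$$\Delta_{k,N}(\mu)\le2\epsilon+\epsilon/2+C\epsilon^{-8}k\log(L/\epsilon)\,e^{-ck/\tau}.$$
The last term is at most $\epsilon/2$ by the assumption on $k$. ■

**Proof** [of Corollary 5] In (a), the random size falls in $\mathcal E$ with probability at most $(\log n)^{-1}\sum_{N\in\mathcal E}1/N\le\epsilon$.

In (b), use the event $\mathcal H$ with $\epsilon/30$ in place of $\epsilon$. The cube $Q$ contains no projected example with probability at most $\epsilon/15+e^{-n\epsilon/(30n_0)}\le\epsilon$. Otherwise the rule selects the first example projected into $Q$, which has the conditional law of $X'$. We showed above that $\Pr((X,X')\in\mathcal B)\le\epsilon/2$. ■

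#### 3.3.1. The lower bound

We now show that anything computed from $k$ noisy projections has a mean that can be estimated in white noise at a ratio of order $k$. Comparisons between regression and white noise are known for particular problems (Ingster et al., 2010; Dicker, 2012), but we need one for every bounded statistic. The method, polynomial approximation followed by unbiased Hermite estimation, is that of Cai & Low (2011), building on Lepski et al. (1999).

**Lemma 8** *Let $h:\mathbb R^{k\times d}\times\mathbb R^k\to[0,1]$ be measurable, and define*
$$F(\theta)=\mathrm E\,h\big(R,\ R\theta+\sqrt{1-\|\theta\|^2}\,\xi\big),\qquad\|\theta\|<1.$$
*Let $\sigma,\epsilon\in(0,1)$ and $t\ge Ck\sigma^{-8}\epsilon^{-2}$. Then some $\psi$ satisfies $\mathrm E(\psi(\sqrt t\,\theta+g)-F(\theta))^2\le\epsilon^2$ for all $\|\theta\|^2\le1-\sigma^2$.*

**Proof** Write $F_p(\theta)=D^pF(\theta)/p!$ for the Taylor tensors, and put $n_p=\binom{k+p-1}{p}$. We first show that
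$$\|F_p(0)\|^2\le n_p,\qquad\|F_p(\theta)\|^2\le(12/\sigma^4)^p\,n_p.\tag{8}$$

One row of the data is a pair $(a,z)$ with $z=\langle a,\theta\rangle+\varsigma w$. Here $\varsigma^2=1-\|\theta\|^2\ge\sigma^2$, and $a,w$ are independent standard Gaussians. The likelihood ratio of $\theta+v$ to $\theta$ for this row is
$$\sum_{q,j\ge0}\frac{\langle H_q(a),v^{\otimes q}\rangle\,(-\langle\theta,v\rangle)^j\,H_{q+2j}(w)}{q!\,j!\,\varsigma^{q+2j}}.\tag{9}$$
To check this, note that passing from $\theta$ to $\theta+v$ multiplies the characteristic function of $z$ given $a$ by $\exp(i\omega\langle a,v\rangle+\omega^2\|v\|^2/2+\omega^2\langle\theta,v\rangle)$, and expand using (F2).

Write the part of (9) of degree $p$ in $v$ as $\langle\Phi_p,v^{\otimes p}\rangle$, with $\Phi_p$ symmetric. It is centred for $p\ge1$. By (F2), for every tensor $M$,
$$\mathrm E\langle\Phi_p,M\rangle^2\le\|M\|^2\sum_{j=0}^p\binom{p+j}{j}\binom pj\frac{\|\theta\|^{2j}}{\varsigma^{2p+2j}}\le(6/\sigma^4)^p\|M\|^2.\tag{10}$$
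So (9) converges in $L^2$ for small $v$. At $\theta=0$ the bound is $\|M\|^2$, different degrees are orthogonal, and the series converges for all $\|v\|<1$.

For $k$ rows, the degree $p$ part of the likelihood ratio is a sum of $n_p$ tensor products $\Phi_{p_1}\otimes\dots\otimes\Phi_{p_k}$ with $\sum p_i=p$. By independence, each product obeys the final bound in (10). Products with different supports $\{i:p_i>0\}$ are orthogonal, and at most $2^p$ products share a support. At $\theta=0$, all the products are orthogonal and obey the bound $\|M\|^2$. Integrating against $h$ and using Cauchy–Schwarz proves (8).

Next let $P=\lfloor\sigma^4t/100\rfloor$, and let $f$ be the Taylor polynomial of $F$ of degree $P$ at 0. Put $u=\sigma^2/4$. Then $\|\theta\|+u\le1-u$, and $n_p(1-u)^p\le u^{-k}$ by the negative binomial series. For every $q\ge0$,
$$\|F_q(\theta)-f_q(\theta)\|\le\sum_{p>P}\binom pq\|\theta\|^{p-q}\sqrt{n_p}\le u^{-q}\sum_{p>P}(1-u)^p\sqrt{n_p}\le u^{-q}\beta,$$
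where $\beta=2u^{-k/2-1}e^{-uP/2}$. The assumption on $t$ ensures that $\beta\le\epsilon/10$.

Finally, set $\psi(y)=\mathrm E f((y+ig')/\sqrt t)$. By (F2),
$$\psi(\sqrt t\,\theta+g)=\sum_{q\le P}t^{-q/2}\langle f_q(\theta),H_q(g)\rangle.$$
Its mean $f(\theta)$ is within $\beta$ of $F(\theta)$. Its variance is
$$\sum_{q=1}^P\frac{q!\,\|f_q(\theta)\|^2}{t^q}\le2\sum_{q=1}^P\Big(\frac{12(k+q)}{\sigma^4t}\Big)^q+2\beta^2\sum_{q=1}^P\Big(\frac q{u^2t}\Big)^q.$$
Both bracketed ratios are at most $1/4$. The variance is therefore at most $Ck/(\sigma^4t)+\beta^2\le\epsilon^2/2$. ■

**Proof** [of Theorem 3(ii)] We may assume $\tau\ge2$, since otherwise the stated range of $N$ is empty. Then $\max\eta-\min\eta>2\epsilon$, or else a constant estimator would give $\tau=1$. Put $k_0=c_1(\epsilon/L)^{10}\tau$, with $c_1$ a small absolute constant. By (2), $k_0\le Cc_1\epsilon d\le d/16$.

If $k>k_0$, Theorem 9 below gives a distribution with
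$$\Delta_{k,N}(\mu)\ge\epsilon/8-CN\exp\big(-c(\epsilon/L)^{12}\tau\big),$$
which suffices. So suppose that $k\le k_0$.

Let $t=\tau/2$. By Definition 1 and Markov's inequality, every estimator at ratio $t$ has maximal mean absolute error at least $\epsilon/3$. The $[0,1]$-valued estimators form a weak\* compact convex set, on which the risk is convex and lower semicontinuous. The minimax theorem (Sion, 1958) therefore provides a finitely supported random vector $X_0\in\mathbb S$ with
$$\mathrm E|\psi(\sqrt tX_0+g)-\eta(X_0)|\ge\epsilon/4\qquad\text{for all }\psi.\tag{11}$$
Randomised or unbounded estimators do no better, by Jensen's inequality and clipping.

Put $\delta=\epsilon/(50L)$. Let $\mu$ be the law of $X=\sqrt{1-\delta^2}X_0+\delta U$, where $U$ is a uniform unit vector orthogonal to $X_0$. Fix any $N$. Let $h(R,z)$ be the mean, over the training sample, of $\eta$ at the input whose projection is closest to $z$. Since $\|X-X_0\|\le2\delta$,
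$$\mathrm E|h(R,RX)-\eta(X_0)|\le\Delta_{k,N}(\mu)+\epsilon/25.$$

Condition on $R$ and $X_0=x$. By (F3), $RU$ is within total variation $Ck/d$ of a centred Gaussian with covariance $R(I-xx^\top)R^\top/(d-1)$. Replace this covariance by $RR^\top/(d-1)$. After whitening, the two differ in one eigenvalue, by the factor $1-\|\Pi x\|^2$, where $\Pi$ projects onto the row space of $R$. The replacement thus costs at most $C\,\mathrm E\|\Pi x\|^2=Ck/d$ in expected total variation.

Except with probability $e^{-d/32}$ we have $RR^\top\succeq dI/4$ (Davidson & Szarek, 2001). In that case the Gaussian that replaces $\delta RU$ is the sum of $(\delta/2)\xi$ and an independent noise whose law depends only on $R$. Moreover, $\sqrt{1-\delta^2}Rx+(\delta/2)\xi$ is a fixed multiple of $\sqrt{1-\sigma^2}Rx+\sigma\xi$, for some $\sigma\in[\delta/2,\delta]$.

Absorb this multiple and the extra noise into $h$. By Jensen's inequality, the resulting function $F$ of Lemma 8 satisfies
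$$\mathrm E\big|F(\sqrt{1-\sigma^2}X_0)-\eta(X_0)\big|\le\Delta_{k,N}(\mu)+\epsilon/25+Ck/d.$$
For small $c_1$ we have $Ck/d\le\epsilon/25$, and Lemma 8 applies with accuracy $\epsilon/25$. The observation it needs can be simulated from $\sqrt tX_0+g$ by scaling and adding noise. Comparison with (11) gives $\Delta_{k,N}(\mu)\ge\epsilon/4-3\epsilon/25>\epsilon/8$ for every $N$. ■

### 3.4. Implication for dataspace Nearest Neighbour

Theorem 3(i) has no dataspace counterpart for any non-constant target.

**Theorem 9** *Let $\omega=\max\eta-\min\eta>0$. There is a distribution $\mu$ on $\mathbb S$ such that, for all $N\ge1$ and all $k\le\infty$,*
$$\Delta_{k,N}(\mu)\ge\omega/16-CN\exp\big(-c(\omega/L)^2\min\{k,d\}\big).$$

**Proof** We may assume $d\ge3$. Take a maximiser and a minimiser of $\eta$, and let $U$ be a uniform unit vector in a $(d-2)$-dimensional subspace orthogonal to both. One of the two points, say $x_0$, satisfies $\mathrm E|\eta(U)-\eta(x_0)|\ge\omega/2$.

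Put $a=\omega/(8L)\le1/8$ and $W=ax_0+\sqrt{1-a^2}\,U$. Then $\|W-U\|\le2a$, so $\mathrm E|\eta(W)-\eta(x_0)|\ge\omega/4$. Let $\mu$ be the equal mixture of the point mass at $x_0$ and the law of $W$.

With probability at least $1/4$, the query is a copy of $W$ and $x_0$ occurs in the sample. We have $\|W-x_0\|^2=2-2a$. An independent copy $W'$ satisfies $\|W-W'\|^2\ge2-a$ unless $\langle U,U'\rangle>a/4$, which has probability at most $Ce^{-ca^2d}$.

For finite $k$, the map $R/\sqrt k$ changes each of these squared distances by a factor within $1\pm a/8$, except with probability $2e^{-ca^2k}$. Such a change preserves the comparison. By a union bound, the selected neighbour is $x_0$ outside an event of probability $CNe^{-ca^2\min\{k,d\}}$. ■

**Discussion** Theorems 3 and 9 show that the projection dimension can be too large as well as too small. Well below $\tau$, the label information is lost. Well above $\log N$, the projection is faithful to the sample and inherits its hubs. None of this contradicts Kabán (2015), whose theorems concern domains on which the true neighbour is close to the query.

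The exceptional sample sizes in Theorem 4 arise when the projected distribution, at the relevant radius, resembles a sphere packing much denser than a greedy one. Lemma 6 shows that this cannot happen at many radii. We do not know whether the randomness of $R$ excludes it at every radius.

## 4. Illustration

We work out three examples, keeping $L$ and $\epsilon$ fixed in the comparisons.

**Domains of small metric size.** For compact $\mathcal X$, the least squares estimate $\hat x\in\mathcal X$ satisfies $\sqrt t\,\|\hat x-x\|\le2\sup_{v\in T}\langle g,v\rangle$. Dudley's inequality gives
$$\tau(\epsilon,\mathcal X)\le1+CL^2\gamma^2(T)/\epsilon^2.$$
Corollary 5 thus recovers the exponent $\gamma^2(T)$ up to logarithms. That exponent pays for estimating the whole input, whereas $\tau$ pays only for estimating $\eta(x)$.

**Few relevant directions.** Suppose $\eta(x)=\phi(Mx)$, where $\phi$ is 1-Lipschitz. The plug-in estimator gives $\tau(\epsilon,\mathbb S)\le1+3\|M\|_F^2/\epsilon^2$. The bounds for compressive NN are then independent of $d$, although the learner knows neither $M$ nor $\phi$. Halfspaces with a margin are a special case.

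The dataspace rule can fail badly here, even with zero Bayes error. Let the label be the sign of the first coordinate. Put mass $0.01$ at $-e_1/4+\sqrt{15}\,e_2/4$. Give the remaining mass to $e_1/4+e_2/2+\sqrt{11}\,U/4$, with $U$ a uniform unit vector orthogonal to $e_1$ and $e_2$. The margin is $1/4$.

A positive query has inner product above $0.42$ with the negative point. Its inner product with another positive point is below $0.42$, except with probability $e^{-cd}$. So for large $d$, dataspace NN has classification error at least $0.98$ throughout $1000\le N\le e^{cd}$.

**A quadratic target.** Let $\eta(x)=\|Px\|^2$, where $P$ is an orthogonal projection of rank $r\le d/2$. For $y=\sqrt tx+g$, the unbiased estimator $(\|Py\|^2-r)/t$ has variance at most $(2r+4t)/t^2$.

For a lower bound we use the classical second moment argument (Ingster & Suslina, 2003). If $x$ is uniform on the unit sphere of an $r$-dimensional subspace, the law of $y$ has $\chi^2$ divergence at most $e^{t^2/2r}-1$ from $\mathcal N(0,I)$. Take one such subspace on which $\eta=1$ and another on which $\eta=0$. For $t\le\sqrt r/4$, the two laws are at total variation distance less than $1/3$. Together these facts give
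$$\sqrt r/4\le\tau(\epsilon,\mathbb S)\le C(\sqrt r/\epsilon+1/\epsilon^2).$$
For $r=\lfloor d/2\rfloor$, the exponent of compressive NN is therefore $\sqrt d$ up to logarithms, while that of dataspace NN has order $d$.

## 5. Conclusions

When the input distribution is unrestricted, the difficulty of a Lipschitz target for compressive NN is determined, up to logarithmic factors in the exponent, by its white noise threshold. For dataspace NN, all targets of a fixed positive oscillation are exponentially difficult. Random projection can thus give this rule an exponential statistical advantage, in addition to its computational one.

Our proofs use unit-length inputs and Gaussian matrices, and we have not optimised the powers of $\epsilon$. It remains open whether the exceptional sample sizes can be removed for the unmodified rule, whether the logarithmic factors are necessary, and whether Rademacher matrices behave in the same way.
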